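# CENTRAL LIMIT THEORY FOR ALMOST EVERY LIPSCHITZ STOCHASTIC PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stochastic program over an arbitrary compact subset of $\mathbb R^n$ whose integrand is Lipschitz in the decision, with a square-integrable constant. We prove that, for almost every linear term added to the objective, the solutions computed from a sample of size $\nu$ are asymptotically normal at the rate $\nu^{-1/2}$, possibly with singular covariance. No convexity, smoothness, constraint qualification or second-order condition is assumed.

We also allow sampled Lipschitz inequality constraints, "almost every" then referring to their right-hand sides as well. The optimal value remains asymptotically normal, and the solutions converge at the rate $o(\nu^{-1/4})$, which cannot be improved. They are asymptotically normal at almost every point where the true solution is approximately differentiable in the right-hand side. This covers weakly convex and definable programs. Where the constraint covariance is nonsingular, the same condition is almost everywhere necessary for the rate $\nu^{-1/2}$.

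## 1. Introduction

King [1] showed that a central limit formula passes through any multivalued mapping that is almost surely semi-differentiable. Among the mappings he had in view were the solution mappings of stochastic programs and of programs with estimated constraints. For these he postponed the verification of the hypothesis, which seemed to call for strong assumptions. The present paper determines what can be proved about them without such assumptions, if a null set of programs is disregarded.

We study the family of programs

$$\text{minimize } g(x)+Ef_0(x,\mathbf s_1)-\langle v,x\rangle\ \text{ over } x\in C \text{ with } Ef_i(x,\mathbf s_1)\le u_i,\quad i=1,\dots,m. \tag{1.1}$$

Here $C$ is compact, $g$ is lower semicontinuous, and the $f_i$ are Lipschitz in $x$. Replacing the expectations by sample means gives a random solution set $\mathbf J_\nu$. The formula we seek is

$$\sqrt\nu\,[\mathbf J_\nu-\bar x]\xrightarrow[\mathcal D]{}\{\mathfrak x\},\qquad \mathfrak x\text{ a centered Gaussian vector}. \tag{1.2}$$

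When $m=0$ we prove (1.2) for almost every $v$, with no further hypothesis. Thus the non-normal limits familiar in stochastic programming are confined to a null set, however irregular the program may be. When $m\ge1$ the formula can fail on an open set of parameters $(u,v)$, and we give a deterministic criterion for it. Three examples indicate the scope.

**Example 1.1.** Let $m=0$, $g=0$ and $f_0(x,s)=\max\{x-s,0\}$, with $\mathbf s_1$ taking values in an interval $C$. For $0<v<1$ the solution is a $v$-quantile. Monotone functions are differentiable almost everywhere, so sample quantiles are asymptotically normal at almost every level, whatever the distribution. Our theorem extends this classical fact to all Lipschitz programs.

**Example 1.2.** The case $m=0$ includes two-stage programs with Lipschitz recourse costs and bounded mixed-integer first stage. It also includes the fitting of a ReLU network to bounded data, with a Lipschitz loss and weights in a compact set. The distribution may be discrete or singular, and $g$ may contain fixed charges or cardinality penalties.

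**Example 1.3.** Bounds on expected shortfall lead to $m\ge1$, usually with nondifferentiable integrands. If the program is convex, (1.2) holds for almost every $(u,v)$ at which it is feasible.

The limit theorems of Huber [2], Dupačová and Wets [3], Shapiro [4], King and Rockafellar [5] and Geyer [6] all postulate some second-order structure at the solution. The standard theorem for Lipschitz integrands [7; Theorem 5.23] requires an interior solution, a nonsingular Hessian, and almost sure differentiability of the integrand there. Duchi and Ruan [8] and Davis, Drusvyatskiy and Jiang [9] obtain normal limits for constrained and nonsmooth problems from a smooth active manifold. Nguyen, Westerhout and Guo [10] dispense with smoothness, and obtain rates for solutions under a growth condition.

Genericity in $(u,v)$ goes back to Spingarn and Rockafellar [11] for smooth programs. Active manifolds are generic for semialgebraic programs [12], and the combination of that fact with [9] is the closest precedent for our theorem. But expectations are seldom semialgebraic, and (1.1) need have no active manifold.

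We work instead with the optimal value function, and borrow three ideas. The first is that Alexandrov's theorem yields generic quadratic growth; see Bolte, Daniilidis and Lewis [13]. We need a parabolic form of that theorem, which for $m=1$ is due to Krylov [14]. The second, from Ambrosio and Dal Maso [15], is that a Lipschitz function is almost everywhere differentiable along the tangent spaces of a Lipschitz map. The third is King's principle that differentiability matters only in the directions the noise actually takes. For sampled constraints we apply it at two scales, $\nu^{-1/2}$ and $\nu^{-1}$, using a density theorem for anisotropic balls of the kind found in [16; Chapter I].

The following facts are taken as known.

* **(F1)** A finite concave function on $\mathbb R^n$ has a second-order Taylor expansion almost everywhere [17; §6.4].
* **(F2)** A real function on an open subset of $\mathbb R^m$ that is nonincreasing in each coordinate is differentiable almost everywhere [18].
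* **(F3)** A Lipschitz map from $\mathbb R^d$ to a Hilbert space is differentiable almost everywhere [19; Chapter 6].
* **(F4)** If a measurable map has approximate partial derivatives almost everywhere on a measurable set, then that set is, up to a null set, a countable union of measurable sets on which the map is Lipschitz [20; 3.1.4, 3.1.8].

Section 2 states the main result and shows that it is sharp. Sections 3–5 contain the proof. Section 6 verifies the criterion, and gives a version in which the distribution varies instead of the linear term.

## 2. Central Limit Theorem for Solution Sets

Let $\mathbf s_1,\mathbf s_2,\dots$ be independent with common law $P$. We assume throughout:

**(A1)** $C\subset\mathbb R^n$ is nonempty and compact, and $g:C\to\mathbb R$ is lower semicontinuous.

**(A2)** There is $L\in L^2(P)$ such that, for $i=0,\dots,m$ and $x,x'\in C$, we have $f_i(x,\cdot)\in L^2(P)$ and $|f_i(x,s)-f_i(x',s)|\le L(s)|x-x'|$.

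We extend $f_i$ to $\mathbb R^n$ by the formula $\inf_{x'\in C}\{f_i(x',s)+L(s)|x-x'|\}$, which preserves (A2). Put
$$F_i(x)=Ef_i(x,\mathbf s_1),\quad \varphi=g+F_0,\quad f=(f_1,\dots,f_m),\quad F=(F_1,\dots,F_m).$$
Let $\Sigma(x)$ be the covariance matrix of $f(x,\mathbf s_1)$, and write
$$\mathbb G_\nu\chi=\nu^{-1/2}\sum_{k=1}^\nu[\chi(\mathbf s_k)-E\chi(\mathbf s_1)].$$

Denote the optimal value and solution set of (1.1) by $p(u,v)$ and $J(u,v)$. Let $U$ be the open set of those $u$ for which $F(x)<u$, componentwise, for some $x\in C$. The other feasible right-hand sides form a null set, since each line parallel to $\mathbf 1=(1,\dots,1)$ contains at most one of them. If $m=0$, then $U$ is a single point and the terms involving constraints are omitted.

The sample program has the means $\nu^{-1}\sum_{k\le\nu} f_i(x,\mathbf s_k)$ in place of the $F_i(x)$. Let $\mathbf p_\nu$ be its optimal value. Let $\mathbf J_\nu$ be the set of its feasible points with objective at most $\mathbf p_\nu+\varepsilon_\nu$, where $\varepsilon_\nu\ge0$ and $\nu\varepsilon_\nu\to0$.

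An *approximate derivative* at a point is a derivative relative to some set of Lebesgue density one there. We call $f_i$ *differentiable in quadratic mean at $\bar x$ along a subspace $T$* if there is a $T$-valued square-integrable function $\nabla_Tf_i$ with
$$\|f_i(\bar x+k,\cdot)-f_i(\bar x,\cdot)-\langle\nabla_Tf_i,k\rangle\|_{L^2(P)}=o(|k|),\qquad k\in T.$$

**Theorem 2.1.** *Assume (A1) and (A2). For almost every $(u,v)\in U\times\mathbb R^n$, the program (1.1) has a unique solution $\bar x=x(u,v)$, the derivatives $y=-\nabla_up$ and $H=-\nabla^2_{vv}p$ exist as Taylor coefficients, $\Pr\{\mathbf J_\nu\ne\emptyset\}\to1$, and the following hold.*

*(a) We have*
$$\sqrt\nu\,[\mathbf p_\nu-p(u,v)]=\mathbb G_\nu\big[f_0(\bar x,\cdot)+\langle y,f(\bar x,\cdot)\rangle\big]+o_P(1),\qquad \sup_{x\in\mathbf J_\nu}|x-\bar x|=o_P(\nu^{-1/4}).$$

*(b) Suppose that $m=0$, or that $x(\cdot,v)$ has an approximate derivative $D$ at $u$. Then the $f_i$ are differentiable in quadratic mean at $\bar x$ along $T=\operatorname{ran}D+\operatorname{ran}H$. With*
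$$\chi=Df(\bar x,\cdot)+H\Big(\nabla_Tf_0+\sum_{i=1}^m y_i\nabla_Tf_i\Big),$$
*where the first term is a matrix–vector product, one has*
$$\sup_{x\in\mathbf J_\nu}\big|\sqrt\nu\,(x-\bar x)+\mathbb G_\nu\chi\big|=o_P(1). \tag{2.1}$$
*In particular (1.2) holds with $\mathfrak x\sim N(0,\operatorname{Cov}\chi)$, and $\sqrt\nu(\mathbf x_\nu-\bar x)$ converges in distribution to $\mathfrak x$ for all measurable selections $\mathbf x_\nu\in\mathbf J_\nu$.*

*(c) Conversely, suppose that $\Sigma(\bar x)$ is nonsingular and that $\sqrt\nu(\mathbf x_\nu-\bar x)=O_P(1)$ for some measurable selections $\mathbf x_\nu\in\mathbf J_\nu$. Then the hypothesis of (b) holds, and hence so does (2.1).*

**Corollary 2.2.** *Under (A1) and (A2), formula (2.1) holds for almost every $(u,v)\in U\times\mathbb R^n$ in each of the following cases:*

*(i) $m=0$;*

*(ii) $C$ is convex, and for some $\rho\ge0$ the functions $\varphi+\rho|\cdot|^2$ and $F_i+\rho|\cdot|^2$, $i=1,\dots,m$, are convex on $C$;*

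*(iii) $C$ and the restrictions of $\varphi$ and $F$ to $C$ are definable in an o-minimal structure on the real field.*

Conditions (ii) and (iii) concern the expectations only. They place no further restriction on the integrands.

**Remark 2.3.** The covariance may be singular or zero, and nothing is asserted at a prescribed point such as $v=0$. When $m=0$, however, one may draw $v$ uniformly from a small ball before sampling. Then (2.1) holds for the drawn $v$ with probability one, and $\bar x$ is optimal for the original objective to within $|v|\operatorname{diam}C$.

The limit law can be estimated without knowing $H$, $D$ or $T$. For even $\nu$, let $\mathbf x'_\nu$ solve the program built from a random half of the sample. Two applications of (2.1) give
$$\sqrt\nu(\mathbf x_\nu-\mathbf x_\nu')=\nu^{-1/2}\sum_k\pm\chi(\mathbf s_k)+o_P(1),$$
with the plus sign on the chosen half. Half-sampling is therefore consistent, as it is for a sample mean [21].

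**Example 2.4.** In (A2), Lipschitz continuity cannot be weakened to Hölder continuity of every order below one. Let $m=0$, $C=[-2,2]$, $g=0$ and $\varepsilon_\nu=0$. With $\mathbf s_1$ standard normal, put
$$f_0(x,s)=\tfrac12x^2+s\,w(x),\qquad w(x)=\sum_{k\ge1} k!\,r_k\cos(x/r_k),\qquad r_k=2^{-4^k}.$$
For $|v|<1$ the true solution is $v$. At the sample size $\nu=k^2/r_k^2$, the sample objective is $\frac12(x-v)^2+(r_k/k)\gamma w(x)$ up to a constant, with $\gamma$ standard normal. For $|x-v|\le\pi r_k$ and $|\gamma|\le2$, its increment from $v$ equals
$$(k-1)!\,r_k^2\,\big[\gamma\cos(x/r_k)-\gamma\cos(v/r_k)+o(1)\big].$$
With probability bounded away from zero, $1\le|\gamma|\le2$ and $\gamma\cos(v/r_k)\ge0$. The bracket is then $o(1)$ for $x-v=O(\nu^{-1/2})$, and at most $-1+o(1)$ at some other point. So the rate $\nu^{-1/2}$ fails for every $|v|<1$.

**Example 2.5.** The rate in (a) and condition (ii) are also sharp. Fix $\alpha\in[0,1)$ and positive numbers $\delta_\nu\to0$. Let $C=[-2,2]^2$, $g=0$, $\varepsilon_\nu=0$ and $f_1(x,s)=x_1+s$, with $\mathbf s_1$ standard normal. Put
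$$f_0(x)=-2x_1+\tfrac12x_2^2+w(x),\qquad w(x)=\sum_{k\ge1}2^{-k-1}\ell_k^2\cos\Big(\frac{x_1}{r_k}+\frac{x_2}{\ell_k}\Big),$$
where $r_k=\nu_k^{-1/2}$, $\ell_k=r_k^{(1+\alpha)/2}$, and the integers $\nu_k$ increase rapidly. Then $w\in C^{1,\alpha}$, meaning $C^1$ if $\alpha=0$. Each of $|\partial_1w|$, $|\partial_2w|$ and $|\partial_2^2w|$ is at most $\frac12$.

For $|u|,|v_1|,|v_2|<1$ the solution is given by $\bar x_1=u$ and $\bar x_2+\partial_2w(u,\bar x_2)=v_2$. At $\nu=\nu_k$, with probability tending to one, the sample solution satisfies the same equations with $u-r_k\gamma$ in place of $u$, where $\gamma$ is standard normal. Hence
$$\tfrac32|\mathbf x_\nu-\bar x|\ge|\partial_2w(u-r_k\gamma,\bar x_2)-\partial_2w(u,\bar x_2)|.$$
The $k$th term of the series contributes $2^{-k-1}\ell_k|\sin(\theta_k-\gamma)-\sin\theta_k|$ for some $\theta_k$. The last factor is bounded away from zero in probability, uniformly in $\theta_k$. The other terms contribute at most $|\gamma|r_k\sum_{j<k}\ell_j/r_j+\ell_{k+1}$, which is $o_P(2^{-k}\ell_k)$ if $\nu_k$ grows fast enough. Arranging also that $\delta_{\nu_k}=o(2^{-k})$, we obtain
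$$\frac{|\mathbf x_\nu-\bar x|}{\delta_\nu\,\nu^{-(1+\alpha)/4}}\to\infty\quad\text{in probability along }\nu_k$$
for every such $(u,v)$.

With $\alpha=0$ this shows that $o_P(\nu^{-1/4})$ cannot be improved. In general it shows that generic normality, which holds for $C^{1,1}$ data on a convex set by (ii), can fail for $C^{1,\alpha}$ data with any $\alpha<1$.

## 3. Expansions of the Optimal Value

On $U\times\mathbb R^n$ the function $p$ is finite and lower semicontinuous. It is nonincreasing in $u$, and concave and uniformly Lipschitz in $v$. If $x\in J(u,v)$, then $-x$ is a supergradient of $p(u,\cdot)$ at $v$.

**Definition 3.1.** A point $(u,v)\in U\times\mathbb R^n$ is *regular* if there are vectors $y,\bar x$ and a symmetric matrix $H$ such that
$$p(u+a,v+b)=p(u,v)-\langle y,a\rangle-\langle\bar x,b\rangle-\tfrac12\langle b,Hb\rangle+o(|a|+|b|^2). \tag{3.1}$$

At such a point $H$ is positive semidefinite and $J(u,v)=\{\bar x\}$. From now on $x(u,v)$ means $\bar x$ at regular points and $0$ elsewhere.

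**Lemma 3.2.** *The regular points form a Borel set of full measure, on which $y$, $x$ and $H$ are Borel functions.*

**Proof.** The coefficients are limits of difference quotients. By monotonicity in $a$ and Lipschitz continuity in $b$, suprema of the relative remainder over punctured open neighbourhoods may be taken over rational $(a,b)$. This proves the measurability assertions, and also the corresponding ones for expansions in $a$ alone or $b$ alone.

By (F1), (F2) and Fubini's theorem, both of these partial expansions exist almost everywhere. Fix $u$ for which they exist at almost every $v$. By the theorems of Lusin and Egorov, almost every $v$ is a member and density point of a compact set $V$ on which $y(u,\cdot)$ is continuous and the expansion in $a$ is uniform. For such $v$ put
$$q_r(a,b)=r^{-2}\big[p(u+r^2a,v+rb)-p(u,v)+r\langle\bar x,b\rangle\big].$$

Fix $a$ and let $r\downarrow0$. Uniformly over bounded $b$ with $v+rb\in V$,
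$$q_r(a,b)=q_r(0,b)-\langle y,a\rangle+o(1)=-\tfrac12\langle b,Hb\rangle-\langle y,a\rangle+o(1).$$
Thus the finite concave functions $q_r(a,\cdot)$ converge locally in measure. Every sequence of them has a subsequence converging on a dense set, so the convergence is locally uniform [22; Theorem 10.8]. Since $q_r$ is monotone in $a$ and the limit is continuous, the convergence is uniform on bounded sets of $(a,b)$. This is (3.1). □

We shall need the expansion about points that move with $\nu$. The index $\nu$ is often suppressed.

**Definition 3.3.** Let $(u,v)$ be regular, with coefficients $y,\bar x,H$, and let $0<R=R_\nu\to0$. A sequence $(u_\nu,\tilde x_\nu,\pi_\nu)$ with $u_\nu\to u$ and $\tilde x_\nu\to\bar x$ is a *centre at scale $R$* if, for all sequences $a=O(R^2)$ and $b=O(R)$,
$$p(u_\nu+a,v+b)=\pi_\nu-\langle y,a\rangle-\langle\tilde x_\nu,b\rangle-\tfrac12\langle b,Hb\rangle+o(R^2).$$

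**Lemma 3.4.** *For such a centre and such $a,b$, every $x\in C$ with $F(x)\le u_\nu+a$ satisfies*
$$\varphi(x)-\langle v,x\rangle\ge\pi_\nu-\langle y,a\rangle+\langle b,x-\tilde x_\nu\rangle-\tfrac12\langle b,Hb\rangle+o(R^2). \tag{3.2}$$
*If $x\in J(u_\nu+a,v+b)$, then equality holds in (3.2), and*
$$x=\tilde x_\nu+Hb+o(R). \tag{3.3}$$

**Proof.** Formula (3.2) restates the inequality $\varphi(x)-\langle v+b,x\rangle\ge p(u_\nu+a,v+b)$, which is an equality for solutions. For a solution, compare the equality at $b$ with the inequality at $b+b'$, where $|b'|=\eta R$. This gives
$$\langle b',x-\tilde x_\nu-Hb\rangle\le\tfrac12\|H\|\eta^2R^2+o(R^2).$$
Choose $b'$ in the direction of $x-\tilde x_\nu-Hb$. Since $\eta>0$ is arbitrary, (3.3) follows. □

The constant sequence $(u,\bar x,p(u,v))$ is a centre at every scale. Hence, relative to the regular points,
$$x(u,v+b)=\bar x+Hb+o(|b|). \tag{3.4}$$

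Dependence on $u$ is more delicate. Let $\gamma$ be uniform on the unit ball of $\mathbb R^m$. Let $\mathcal E$ be the Borel set of regular points at which
$$\sqrt\nu\,\big[x(u+\gamma/\sqrt\nu,v)-x(u,v)\big]=O_P(1).$$
It contains every regular point at which $x(\cdot,v)$ is approximately differentiable. If $m=0$ it contains all regular points.

**Lemma 3.5.** *Up to a null set, $\mathcal E$ is a countable union of measurable sets on which $x$ is Lipschitz.*

**Proof.** Fix $v$ and write $t=\nu^{-1/2}$. For a positive integer $M$, let $\mathcal E_M$ consist of those $u$ for which
$$\Pr\{|x(u+t\gamma,v)-x(u,v)|>Mt\}<2^{-m-1}\quad\text{for all }\nu\ge M.$$
These sets cover the section of $\mathcal E$ at $v$. Given $u,u'\in\mathcal E_M$ with $0<|u-u'|\le M^{-1/2}$, choose $\nu\ge M$ with $|u-u'|\le t\le2|u-u'|$. The balls of radius $t$ about $u$ and $u'$ share a ball of radius $t/2$. This contains a point that is exceptional for neither, so
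$$|x(u,v)-x(u',v)|\le2Mt\le4M|u-u'|.$$

Thus $x(\cdot,v)$ is locally Lipschitz on $\mathcal E_M$, and has approximate partial derivatives almost everywhere there. The set on which a measurable map has such derivatives is measurable [20; 3.1.4]. By Fubini's theorem and (3.4), all approximate partial derivatives of $x$ exist almost everywhere on $\mathcal E$. Now apply (F4). □

Sampling displaces the right-hand side only within the range of $\Sigma(\bar x)$. This subspace may be proper, and it varies with $u$, so the ordinary density theorem is not enough. For an orthogonal projection $\Pi(u)$ of rank $d$ in $\mathbb R^m$, put
$$B_t(u)=\{u':|u'-u|\le t,\ |(I-\Pi(u))(u'-u)|\le t^2\}.$$
For $t\le1$ the volume $|B_t(u)|$ is comparable to $t^{2m-d}$.

**Lemma 3.6.** *If $\Pi$ is Lipschitz and of constant rank on a compact set $K\subset\mathbb R^m$, then for almost every $u\in K$,*
$$|B_t(u)\setminus K|=o(|B_t(u)|)\qquad\text{as }t\downarrow0. \tag{3.5}$$

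**Proof.** Let $\Lambda$ be the Lipschitz constant. Suppose that $u,u'\in K$, that $t'\le2t$, and that $w_0\in B_t(u)\cap B_{t'}(u')$. Then $\|\Pi(u)-\Pi(u')\|\le3\Lambda t$. For $w\in B_{t'}(u')$ we have $|w-w_0|\le4t$, hence $|w-u|\le5t$ and
$$|(I-\Pi(u))(w-u)|\le t^2+|(I-\Pi(u'))(w-w_0)|+12\Lambda t^2\le(9+12\Lambda)t^2.$$
So $B_{t'}(u')\subset B_{ct}(u)$, with $c$ depending only on $\Lambda$.

Let $N$ be the set of $u\in K$ for which $|B_t(u)\setminus K|>\eta|B_t(u)|$ at arbitrarily small $t$. Cover $N$ by such balls with $t\le\delta$. Vitali's selection gives a disjoint subfamily such that each ball meets a selected ball whose parameter is at least half its own. The corresponding balls $B_{ct}(u)$ cover $N$. Therefore
$$|N|\le c'\eta^{-1}\,|\{w:0<d(w,K)\le\delta\}|.$$
The right side tends to zero with $\delta$. □

In what follows, $\Pi$ is the projection onto $\operatorname{ran}\Sigma(x(u,v))$, and $\Psi$ is a given Lipschitz map from $\mathbb R^n$ to a Hilbert space. Consider two properties of a regular point $(u,v)$.

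**(G1)** There is a compact set $K\ni u$ satisfying (3.5) such that the points of $K\times\{v\}$ are regular, with $y,x,H$ continuous and (3.1) uniform on $K\times\{v\}$.

**(G2)** The map $x(\cdot,v)$ has an approximate derivative $D$ at $u$, which is also a derivative relative to $K$. The restriction of $\Psi$ to $\bar x+T$, where $T=\operatorname{ran}D+\operatorname{ran}H$, is differentiable at $\bar x$.

**Proposition 3.7.** *Property (G1) holds at almost every regular point where $\Sigma(\bar x)$ is nonsingular. Both (G1) and (G2) hold at almost every point of $\mathcal E$.*

**Proof.** By Lusin and Egorov, the regular set is covered, up to a null set, by countably many compact sets $\mathcal K$ on which $y,x,H$ are continuous and (3.1) is uniform. We take $K$ to be the section of $\mathcal K$ at $v$. If $\Sigma(\bar x)$ is nonsingular, $B_t(u)$ is an ordinary ball. The first assertion thus follows from the density theorem and Fubini's theorem.

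Within $\mathcal E$, Lemma 3.5 lets us require also that $x$ agree on $\mathcal K$ with a Lipschitz map $\xi:\mathbb R^{m+n}\to\mathbb R^n$. We may further require that $\Sigma(x(u,v))$ have constant rank on $\mathcal K$, with nonzero eigenvalues at least $1/j$ for some $j$.

By (A2), $\Sigma$ is Lipschitz on $C$. The matrix $\Pi$ is obtained by applying the Lipschitz function $\min\{1,j\lambda\}$ to the eigenvalues $\lambda$ of $\Sigma$, so $\Pi$ is Lipschitz on $\mathcal K$. Lemma 3.6 and Fubini's theorem now give (G1) almost everywhere on $\mathcal K$.

Almost every $w=(u,v)\in\mathcal K$ is an ordinary density point of both sections of $\mathcal K$ through it. By (F3) we may assume that $\xi$ and $\Psi\circ\xi$ are differentiable at $w$. Then $D=\partial_u\xi(w)$ is the required derivative, and $\partial_v\xi(w)=H$ by (3.4). Thus $\xi'(w)$ has range $T$. If $S:T\to\mathbb R^{m+n}$ is a linear right inverse of $\xi'(w)$, then
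$$\Psi(\bar x+k)=\Psi(\xi(w+Sk))+o(|k|),\qquad k\in T,$$
because $\Psi$ is Lipschitz. This proves (G2). □

## 4. Convergence of Solutions under Deterministic Perturbations

Fix a regular point $(u,v)$ and put $t=\nu^{-1/2}$. Let $z_0,\dots,z_m$ be continuous functions depending on $\nu$. Let $J_\nu$ be the set of feasible, $\varepsilon_\nu$-optimal points of (1.1) with $F_i+tz_i$ in place of $F_i$. Everything in this section also applies along subsequences.

Put $\Delta_i(x)=t[z_i(x)-z_i(\bar x)]$, and let $z$ and $\Delta$ denote the vectors with components $i=1,\dots,m$. We assume that, for $i=0,\dots,m$ and every $\eta>0$,
$$\sup_C|z_i|=O(1),\qquad \sup_{x\in C}\big(|\Delta_i(x)|-\eta|x-\bar x|^2\big)=O(t^2). \tag{4.1}$$
On the part of $C$ within distance $O(R)$ of $\bar x$, it follows that $\Delta_i=O(t^2)$ if $R=t$, and $\Delta_i=o(R^2)$ if $R/t\to\infty$.

We consider only centres that satisfy
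$$e_\nu:=u-tz(\bar x)-u_\nu=O(t^2). \tag{4.2}$$
After the constant $tz_0(\bar x)$ is subtracted from the objective, the perturbed program reads
$$\text{minimize }\Phi(x)=\varphi(x)-\langle v,x\rangle+\Delta_0(x)\ \text{ over }x\in C\text{ with }F(x)\le u_\nu+e_\nu-\Delta(x).$$

**Lemma 4.1.** *The sets $J_\nu$ are eventually nonempty, and every sequence $x_\nu\in J_\nu$ tends to $\bar x$. Suppose that $(u_\nu,\tilde x_\nu,\pi_\nu)$ is a centre at a scale $R$ with $R/t\to\infty$ and $|x_\nu-\bar x|+|\tilde x_\nu-\bar x|\le R$. Then*
$$x_\nu-\tilde x_\nu=o(R),\qquad\Phi(x_\nu)=\pi_\nu+o(R^2).$$

**Proof.** For small $\eta>0$, any point of $J(u-\eta\mathbf 1,v)$ is eventually feasible for the perturbed program. Hence $J_\nu\neq\emptyset$ and $\limsup\Phi(x_\nu)\le p(u-\eta\mathbf 1,v)$. By (3.1) the right side tends to $p(u,v)$ as $\eta\downarrow0$. Lower semicontinuity now shows that every cluster point of $x_\nu$ solves (1.1), and so equals $\bar x$.

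For the second assertion put
$$\sigma=|e_\nu|+\max_i\sup\{|\Delta_i(x)|:x\in C,\ |x-\bar x|\le2R\}=o(R^2),$$
and take $x'\in J(u_\nu-\sigma\mathbf 1,v)$. By (3.3), $x'=\tilde x_\nu+o(R)$. Thus eventually $|x'-\bar x|\le2R$, and $x'$ is feasible. The equality in (3.2) gives $\Phi(x')=\pi_\nu+o(R^2)$, so $\Phi(x_\nu)\le\pi_\nu+o(R^2)$.

Now apply (3.2) to $x_\nu$, with $a=e_\nu-\Delta(x_\nu)=o(R^2)$ and $b=\lambda(x_\nu-\tilde x_\nu)$, where $\lambda=(1+\|H\|)^{-1}$. We obtain
$$\Phi(x_\nu)\ge\pi_\nu+\tfrac\lambda2|x_\nu-\tilde x_\nu|^2+o(R^2).$$
The two bounds prove the lemma. □

Given a subspace $T\supset\operatorname{ran}H$, call a sequence $x'_\nu$ *tangential* if $x'_\nu-\bar x=O(t)$ and $d(x'_\nu-\bar x,T)=o(t)$.

**Proposition 4.2.** *Let $(u_\nu,\tilde x_\nu,\pi_\nu)$ be a centre at every scale, and let $x_\nu\in J_\nu$.*

*(i) One has $x_\nu-\bar x=O(t)$ if and only if $\tilde x_\nu-\bar x=O(t)$.*

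*(ii) Suppose that $\tilde x_\nu$ is tangential, and that there are bounded sequences of vectors $c_i^\nu$ such that*
$$\Delta_i(x'_\nu)=t\langle c_i^\nu,x'_\nu-\bar x\rangle+o(t^2),\qquad i=0,\dots,m, \tag{4.3}$$
*for every tangential sequence $x'_\nu$. Then*
$$x_\nu=\tilde x_\nu-tH\Big(c_0^\nu+\sum_{i=1}^m y_ic_i^\nu\Big)+o(t).$$

**Proof.** (i) Put $R=|x_\nu-\bar x|+|\tilde x_\nu-\bar x|$. Suppose that one summand is $O(t)$ while $R/t\to\infty$ along a subsequence. Then $|x_\nu-\tilde x_\nu|/R\to1$ along it, contrary to Lemma 4.1.

(ii) By (i) it suffices to treat a subsequence along which
$$\frac{x_\nu-\tilde x_\nu}t\to h,\qquad\frac{\tilde x_\nu-\bar x}t\to k\in T,\qquad\frac{e_\nu}{t^2}\to e,\qquad c_i^\nu\to c_i.$$
With $c=c_0+\sum y_ic_i$, we must show that $h=-Hc$.

Fix $\eta>0$. Take $x'\in J(u_\nu+a,v+b)$, where
$$a_i=t^2\big(e_i-\langle c_i,k-Hc\rangle-\eta\big),\qquad b=-tc.$$
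By (3.3) at scale $t$, we have $x'=\bar x+t(k-Hc)+o(t)$. This sequence is tangential, so (4.3) shows that it is eventually feasible. Evaluate $\Phi(x')$ by (4.3) and the equality in (3.2), and then let $\eta\downarrow0$. Since $\varepsilon_\nu=o(t^2)$, the result is
$$\limsup t^{-2}[\Phi(x_\nu)-\pi_\nu]\le-\langle y,e\rangle+\langle c,k\rangle-\tfrac12\langle c,Hc\rangle. \tag{4.4}$$

Next apply (3.2) to $x_\nu$, with $a=e_\nu-\Delta(x_\nu)$ and $b=t\beta$ for a fixed vector $\beta$:
$$t^{-2}[\Phi(x_\nu)-\pi_\nu]\ge-\langle y,e\rangle+\frac{\Delta_0(x_\nu)+\langle y,\Delta(x_\nu)\rangle}{t^2}+\langle\beta,h\rangle-\tfrac12\langle\beta,H\beta\rangle+o(1). \tag{4.5}$$
The fraction is bounded. Letting $\beta$ range over $\ker H$ and comparing with (4.4), we find that $h\in\operatorname{ran}H$. Hence $x_\nu$ is tangential, and the fraction tends to $\langle c,k+h\rangle$.

Finally choose $\beta$ with $H\beta=h$. Then (4.4) and (4.5) give $\langle\beta+c,H(\beta+c)\rangle\le0$. Since $H$ is positive semidefinite, $h=-Hc$. □

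## 5. Convergence in Distribution

The sample program is the case $\mathbf z_i(x)=\mathbb G_\nu f_i(x,\cdot)$ of Section 4. To transfer the results we use the standard rule for stochastic orders [23]. Given countably many $O_P$ and $o_P$ relations and $\delta>0$, allot exceptional probability $\delta2^{-j}$ to the $j$th. This yields events $\Omega_\nu$ of probability at least $1-\delta$ such that all the relations hold with $O$ and $o$ along every sequence of outcomes $\omega_\nu\in\Omega_\nu$. Their deterministic consequences therefore hold in probability. Since $x_\nu\in J_\nu$ was arbitrary in Section 4, they hold uniformly over $\mathbf J_\nu$.

**Lemma 5.1.** *Condition (4.1) holds in probability in this sense. If the $f_i$ are differentiable in quadratic mean at $\bar x$ along $T$, so does (4.3), with $\mathbf c_i^\nu=\mathbb G_\nu\nabla_Tf_i$.*

**Proof.** The expected supremum of $|\mathbb G_\nu|$ over a class is bounded by a constant times its bracketing entropy integral, taken up to the $L^2$ norm of an envelope [7; Corollary 19.35]. Let $B$ be a ball of radius $r$, and let $0<\delta\le2r$. The functions $f_i(x,\cdot)-f_i(x',\cdot)$ with $x,x'\in B$ and $|x-x'|\le\delta$ have envelope $\delta L$. They are covered by $O((r/\epsilon)^{2n})$ brackets of size $\epsilon\|L\|_2$, for $\epsilon\le\delta$ [7; Example 19.7]. Hence
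$$E\sup_{x,x'\in B,\ |x-x'|\le\delta}|\mathbf z_i(x)-\mathbf z_i(x')|\le\kappa\,\delta\sqrt{\log(8r/\delta)}, \tag{5.1}$$
with $\kappa$ independent of $\nu$, $B$ and $\delta$.

Since $\mathbf z_i(\bar x)=O_P(1)$, this gives $\sup_C|\mathbf z_i|=O_P(1)$. It also gives $\Delta_i=O_P(t^2)$ uniformly on $|x-\bar x|\le Mt$. Outside that ball we argue by shells, as in Kim and Pollard [24]. The probability that $|\Delta_i(x)|>\eta|x-\bar x|^2$ somewhere in the shell $2^jMt\le|x-\bar x|\le2^{j+1}Mt$ is at most a constant times $2^{-j}/(\eta M)$. Summing over $j\ge0$ proves (4.1), for which rational $\eta$ suffice.

Put $\mathbf Y_i(k)=t^{-2}\Delta_i(\bar x+tk)$. Apply (5.1) with $r=Mt$ and $\delta=2^{1-j}Mt$, and sum over $j\ge0$ with weights $2^{j/2}/t$. This shows that the $\frac12$-Hölder seminorm of $\mathbf Y_i$ on $|k|\le M$ is $O_P(1)$ for each integer $M$.

For fixed $k\in T$, the centered variable $\mathbf Y_i(k)-\langle\mathbf c_i^\nu,k\rangle$ has variance tending to zero. Also $\mathbf c_i^\nu=O_P(1)$. These relations, for $k$ in a countable dense subset of $T$, together with the Hölder bounds imply (4.3). □

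The displaced right-hand side $u-t\mathbf z(\bar x)$ may have a discrete distribution, so it need not fall in the set $K$ of (G1). Condition (4.2) leaves room for a correction of order $t^2$, and this is enough.

**Lemma 5.2.** *Under (G1) there is a random vector $\boldsymbol\eta$, independent of the sample, such that*
$$\mathbf u_\nu=u-t\mathbf z(\bar x)-t^2\boldsymbol\eta$$
*lies in $K$ with probability tending to one. If $\Sigma(\bar x)$ is nonsingular, then $(\mathbf u_\nu-u)/t$ converges in total variation to $N(0,\Sigma(\bar x))$.*

**Proof.** We use the smoothing device familiar from local limit theorems. Let $V=\operatorname{ran}\Sigma(\bar x)$ have dimension $d$. The vector $f(\bar x,\mathbf s_1)-F(\bar x)$ lies in $V$ almost surely. Its characteristic function is bounded in modulus by $e^{-c|\theta|^2}$, for some $c>0$, on a ball about the origin of $V$.

Let $\boldsymbol\eta'\in V$ have a characteristic function supported in that ball; a product of Fejér densities will serve. The characteristic functions of $\mathbf z(\bar x)+t\boldsymbol\eta'$ are then dominated by $e^{-c|\theta|^2}$ on all of $V$, and converge to a Gaussian one. Fourier inversion and Scheffé's lemma give convergence in total variation on $V$.

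Let $\boldsymbol\eta''$ be an independent standard normal vector in $V^\perp$, and put $\boldsymbol\eta=\boldsymbol\eta'+\boldsymbol\eta''$. Then $\mathbf w_\nu=\mathbf z(\bar x)+t\boldsymbol\eta'+\boldsymbol\eta''$ converges in total variation to a nonsingular Gaussian law on $\mathbb R^m$, and
$$\mathbf u_\nu=u-A_t\mathbf w_\nu,\qquad A_t=t\Pi+t^2(I-\Pi).$$
For $M\ge1$, the map $w\mapsto u-A_tw$ carries the ball of radius $M$ into $B_{Mt}(u)$ and multiplies volumes by $t^{2m-d}$. By (3.5), the part of that ball mapped outside $K$ has volume tending to zero. Hence $\Pr\{\mathbf u_\nu\notin K\}\to0$. The last assertion is the case $V=\mathbb R^m$. □

**Proof of Theorem 2.1.** Take $\Psi(x)=(f_0(x,\cdot),\dots,f_m(x,\cdot))\in L^2(P)^{m+1}$. Discard the null sets of Lemma 3.2 and Proposition 3.7. Discard also those $v$ for which the nonregular $u$ have positive measure.

(a) For $x_\nu\in J_\nu$ put $R=\sqrt t+|x_\nu-\bar x|$, which tends to zero by Lemma 4.1. By (3.1), the sequence
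$$u_\nu=u-tz(\bar x),\qquad\tilde x_\nu=\bar x,\qquad\pi_\nu=p(u,v)+t\langle y,z(\bar x)\rangle$$
is a centre at scale $R$. Lemma 4.1 gives $x_\nu-\bar x=o(R)$, hence $x_\nu-\bar x=o(\sqrt t)$ and $\Phi(x_\nu)=\pi_\nu+o(t)$. Restoring the constant $tz_0(\bar x)$ and using Lemma 5.1 proves (a).

For the other two parts, note that under (G1) every sequence $u_\nu\to u$ in $K$ yields a centre $(u_\nu,x(u_\nu,v),p(u_\nu,v))$ at every scale. We use the points $\mathbf u_\nu$ of Lemma 5.2, which satisfy (4.2) in probability.

(b) The point $(u,v)$ belongs to $\mathcal E$, so (G1) and (G2) hold. Property (G2) gives differentiability in quadratic mean along $T$. It also gives
$$\tilde{\mathbf x}_\nu=x(\mathbf u_\nu,v)=\bar x-tD\mathbf z(\bar x)+o_P(t),$$
so the centre is tangential. Lemma 5.1 and Proposition 4.2(ii) now yield (2.1). The remaining assertions follow from the classical central limit theorem for $\mathbb G_\nu\chi$.

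(c) Here (G1) holds, and Proposition 4.2(i) gives $x(\mathbf u_\nu,v)-\bar x=O_P(t)$. By convergence in total variation, $x(u+t\gamma,v)-\bar x=O_P(t)$ for $\gamma\sim N(0,\Sigma(\bar x))$. The uniform law on the unit ball has a bounded density with respect to this law, so $(u,v)\in\mathcal E$. Thus (G2) holds, and with it the hypothesis of (b). □

## 6. Weakly Convex Programs and Generic Distributions

**Proof of Corollary 2.2.** Case (i) is contained in the theorem. In case (iii) the solution, where unique, is a definable function of $(u,v)$. It is therefore continuously differentiable off a null set [25; Chapter 7].

In case (ii), take regular points $(u,v)$ and $(u',v')$, with coefficients $x,y$ and $x',y'$. Put $h=x'-x$. For $0<\lambda<1$, weak convexity gives
$$F(x+\lambda h)\le u+\lambda\big(u'-u+\rho|h|^2\mathbf 1\big),\qquad\varphi(x+\lambda h)\le\varphi(x)+\lambda\big(\varphi(x')-\varphi(x)+\rho|h|^2\big).$$
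Bound the objective at $x+\lambda h$ from below by the optimal value for this right-hand side. Using (3.1) and letting $\lambda\downarrow0$, we get
$$\varphi(x')-\varphi(x)\ge\langle v,h\rangle-\langle y,u'-u\rangle-\rho(1+\langle y,\mathbf 1\rangle)|h|^2.$$

Restrict attention to regular points with $\langle y,\mathbf 1\rangle\le M$, and put $\rho'=2\rho(1+M)$. Adding the same inequality with the two points interchanged shows that the relation between $(x,y)$ and $(v+\rho'x,-u)$ is monotone. As in Minty's parametrization, both vectors are then Lipschitz functions of their sum $w$. So $(u,v)=\Theta(w)$ and $x=\xi(w)$ for Lipschitz maps $\Theta$ and $\xi$, which we extend to $\mathbb R^{m+n}$.

By the area formula, the points at which $\Theta$ has no invertible derivative have a null image. The remaining points split into countably many Borel sets on which $\Theta$ has a Lipschitz inverse [20; 3.2.2]. Let $M$ run through the integers. Up to a null set, the regular points are then covered by countably many Borel sets on which $x(u,v)$ is Lipschitz. Rademacher's theorem and the density theorem, applied in the sections, give the hypothesis of (b) almost everywhere. □

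The linear term can be dispensed with if variation of the distribution takes its place.

**Theorem 6.1.** *Let $m=0$ and $v=0$. Assume (A1), and assume (A2) for each of the laws $P_0,\dots,P_k$. Suppose that the map*
$$W(x)=\Big(\int f_0(x,s)\,(P_0-P_j)(ds)\Big)_{j=1}^k$$
*satisfies $|W(x)-W(x')|\ge c|x-x'|$ on $C$ for some $c>0$. Then for almost every $\theta$ in the simplex $\{\theta\ge0,\ \sum\theta_j\le1\}$, the program with law $P_\theta=P_0+\sum_j\theta_j(P_j-P_0)$ has a unique solution, and its sample solution sets satisfy (1.2).*

**Proof.** Let $\xi:\mathbb R^k\to\mathbb R^n$ be a Lipschitz extension of $W^{-1}$, and use $w=W(x)\in W(C)$ as the decision variable. The objective becomes
$$g(\xi(w))+\int f_0(\xi(w),s)\,P_0(ds)-\langle\theta,w\rangle.$$
Denote its optimal value by $q(\theta)$. Apply Lemma 3.2 and Proposition 3.7 with $\theta$ in the role of $v$, and with
$$\Psi(w)=\big(\xi(w),f_0(\xi(w),\cdot)\big)\in\mathbb R^n\oplus L^2(P_0+\dots+P_k).$$
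Almost every $\theta$ is regular, and $\Psi$ is differentiable along $T=\operatorname{ran}H$ at the solution $\bar w$.

Fix such a $\theta$. The program in $w$ with sampling law $P_\theta$ and linear term $b$ has value $q(\theta+b)$, so it is regular at $b=0$. Since $P_\theta\le P_0+\dots+P_k$, its integrand is differentiable in quadratic mean along $T$. For $m=0$ these are the only properties used in the proof of Theorem 2.1(b).

Hence $\sqrt\nu(w-\bar w)=-\mathbb G_\nu\chi+o_P(1)$ uniformly over the sample solutions, with $\chi$ taking values in $T$. The map $\xi$ is Lipschitz and has a derivative $A$ along $T$ at $\bar w$. Therefore
$$\sqrt\nu\,[\xi(w)-\xi(\bar w)]=-\mathbb G_\nu A\chi+o_P(1)$$
with the same uniformity, which proves (1.2). □
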